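# A Run-Length Lower Bound on Mutual Information that Competes with Every Rank-Based Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

For a memoryless channel with an equiprobable binary input and a continuously distributed real output, observed $n/2$ times under each input, we give a finite-sample, distribution-free lower confidence bound on the mutual information. It is computed in one pass over the sorted data. The quadratic time bound of VanderKraats and Banerjee minimizes information over tubes of radius of order $n^{-1/2}$. At fixed confidence, ours attains the minimum over tubes of radius $4/n$, up to an additive $O(n^{-1/2})$ that does not depend on the channel. For large $N$, any value bounded away from zero and one bit that a valid rank-based bound certifies from $N$ observations, even a bound tailored to the channel, is certified by ours from $N^{3/2+\varepsilon}$ observations. No valid bound achieves a smaller exponent than $3/2$. The exponent of the tube method is $3$.

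## 1 Introduction

Many experiments ask how much a scalar measurement reveals about a binary condition. In sensory neuroscience the condition is one of two stimuli, and the measurement may be a firing rate, a spike latency, or the score of a decoder. The response distributions are unknown, so a claim that the response carries a given amount of mutual information (MI) should come with a confidence level that holds whatever they are.

### 1.1 Certifying Information from Finite Samples

Most work on MI seeks an accurate estimate, either after discretization (Paninski, 2003) or from nearest neighbors (Kraskov et al., 2004; Ross, 2014). Efficient estimates of divergences are available under smoothness assumptions (Berrett & Samworth, 2023). Without such assumptions, inference about functionals of this kind is typically one-sided (Donoho, 1988), and lower bounds have limits of their own (McAllester & Stratos, 2020).

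The closest work is that of VanderKraats and Banerjee (2011). They surround the two empirical distribution functions with Dvoretzky-Kiefer-Wolfowitz (DKW) tubes and minimize MI inside them in quadratic time. Stefani et al. (2013) solve a related minimization for finite alphabets. Michel and Näf (2020) give lower confidence bounds for total variation distance. Stein and de Frutos (2026) bound $f$-divergences from below by rank histograms, with a deviation term that grows at least linearly in the resolution. Another common strategy scores a fitted decoder on held-out data, using the variational bound of Barber and Agakov (2003).

In this article, we replace the minimization by a sum over the runs of equal labels in the sorted sample. Runs were used for two-sample testing by Wald and Wolfowitz (1940). We weight each run by a harmonic number, as Coron (1999) and Montgomery-Smith and Schürmann (2014) weight recurrence times to estimate the entropy of an i.i.d. source without bias. The statistic is also a relative of the nearest-neighbor estimators above. Our contribution is its behavior on arbitrary channels: its bias has one sign, and costs essentially no more than a tube of radius $4/n$ (Theorem 1).

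We then compare the bound, channel by channel, with all valid bounds that use only ranks, a class that contains the DKW bound. Comparing with a tailored procedure at a polynomial cost in sample size follows Acharya et al. (2011), who did so for discrete testing. Theorems 2 and 3 show that the optimal exponent here is $3/2$ and that our bound attains it.

## 2 A First Approach: Minimizing over Tubes

A *channel* is a pair of continuous distribution functions $F_0,F_1$ on $\mathbb R$, used with equal probability. A sample of size $n=2m$ consists of $m$ independent draws from each, so all sample sizes are even. The *word* of the sample is its sequence of labels in order of increasing output.

A *bound* is a possibly randomized statistic. It is *valid at level* $\delta$ if, on every channel, it exceeds the MI with probability at most $\delta$. A *rank bound* sees the sample only through its word.

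The map $y\mapsto(F_0(y)+F_1(y))/2$ changes neither the MI nor the law of the word. We may therefore take the class densities to be $f_1=2\eta$ and $f_0=2(1-\eta)$ on $[0,1]$, where $0\le\eta\le1$ and $\int\eta=1/2$. With natural logarithms and binary entropy $h$, the MI is

$$I=I(\eta)=\log2-H,\qquad H=\int_0^1h(\eta).$$

Let $I_r$ be the infimum of the MI over channels on $[0,1]$ whose distribution functions lie uniformly within $r$ of $F_0$ and $F_1$. It is nonincreasing in $r$.

### 2.1 The DKW Method

Let $S_n$ be the bound of VanderKraats and Banerjee at overall confidence $\gamma^2=1-\delta$. It is a rank bound. Its tubes have radius $r_n=\sqrt{\log(2/(1-\gamma))/n}$ and are relaxed by at most one empirical step. If $D$ is the larger of the two uniform errors of the empirical distribution functions, then

$$I_{r_n+D+2/n}\le S_n\le I_{r_n-D}\qquad\text{when }D\le r_n.$$

Each error exceeds $x$ with probability at most $2e^{-nx^2}$ (Massart, 1990). Thus $P(D\le r_n)\ge1-\delta$ and $P(D\le\sqrt{2.5/n})\ge2/3$. For $\delta\le1/4$ we have $r_n\ge\sqrt{2.7/n}$, and so

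$$P\big(S_n\ge I_{2r_n+2/n}\big)\ge1-\delta,\qquad P\big(S_n\le I_{1/(20\sqrt n)}\big)\ge\tfrac23.\tag{1}$$

### 2.2 Tubes and Decoders

A *decoder* is a function $u$, read as a guess at the log-odds of label 1. Its loss is $\log(1+e^u)$ on label 0 and $\log(1+e^{-u})$ on label 1. Its expected loss on an interval $A$ is

$$C_A(u)=\int_A\big[\log(1+e^u)-u\eta\big]\ \ge\ \int_Ah(\eta).$$

Clipping $u$ to $[-M,M]$ raises $C_A(u)$ by at most $|A|e^{-M}$. Let $V_A(u)$ be the total variation of $u$ on $A$. We omit the subscripts when $A=[0,1]$.

The following lemma is a form of the duality between tubes and variation penalties that underlies taut strings (Mammen & van de Geer, 1997; Davies & Kovac, 2001).

**Lemma 1.** *Let $A=[y_0,y_1]$, $\mu>0$ and $p\ge1$. Among measurable $\zeta:A\to[0,1]$ satisfying*

$$\Big|\int_{y_0}^y(\zeta-\eta)\Big|\le\mu\quad(y\in A),\qquad\int_Ay^k(\zeta-\eta)\,dy=0\quad(0\le k<p),\tag{2}$$

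*the maximum of $\int_Ah(\zeta)$ equals $\inf\{C_A(g+\pi)+\mu V_A(g)\}$, where $g$ ranges over $C^1$ functions and $\pi$ over polynomials of degree less than $p$.*

*Proof of Lemma 1.* Consider the Lagrangian

$$\int_A\big[h(\zeta)+(g+\pi)(\zeta-\eta)\big]+\mu\int_A|g'|.$$

Integrating by parts, its infimum over $(g,\pi)$ is $\int_Ah(\zeta)$ if Equation 2 holds and $-\infty$ otherwise. Since $\max_z[h(z)+uz]=\log(1+e^u)$, its maximum over all $\zeta:A\to[0,1]$ is $C_A(g+\pi)+\mu V_A(g)$. These $\zeta$ form a weakly compact convex subset of $L^2(A)$. The Lagrangian is concave and weakly upper semicontinuous in $\zeta$, and convex and continuous in $(g,\pi)$. The minimax theorem (Sion, 1958) therefore allows the two optimizations to be exchanged. □

It follows that

$$\log2-I_r=\inf_u\Big\{C(u)+\frac r2V(u)\Big\},\tag{3}$$

where $u$ ranges over functions of bounded variation. Lemma 1 with $A=[0,1]$, $p=1$ and $\mu=r/2$ gives "$\ge$". For "$\le$", note that the variations of the two losses of $u$ add up to $V(u)$. By integration by parts, any channel in the tubes gives $u$ an expected loss of at most $C(u)+rV(u)/2$, and its conditional entropy is no larger than this loss.

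## 3 A Run-Length Lower Bound on MI

Join the two ends of the word to form a circle. Let $\ell_1,\ell_2,\ldots$ be the lengths of its maximal runs of equal labels. Write $a(\ell)=1+\frac12+\cdots+\frac1\ell$, with $a(0)=0$, and define

$$Z=\sum_ia(\ell_i),\qquad L_n=\max\Big\{0,\ \log2-\frac Zn-2\sqrt{\frac{\log(1/\delta)}n}\Big\}.$$

After sorting, $L_n$ takes $O(n)$ arithmetic operations (Appendix A).

**Theorem 1.** *Let $n\ge4$ and $\delta,\beta\in(0,1)$. The bound $L_n$ is valid at level $\delta$. On every channel, with probability at least $1-\beta$,*

$$L_n\ge I_{4/n}-2\sqrt{\frac{\log(1/\delta)}n}-2\sqrt{\frac{\log(1/\beta)}n}-\frac{12}n.$$

The proof rests on two lemmas.

### 3.1 The Mean of the Run Statistic

**Lemma 2.** *For $n\ge4$ and every channel, $\ nH\le EZ\le n(\log2-I_{4/n})+12$.*

*Proof of Lemma 2.* Regard $[0,1]$ as a circle. The class-0 observations cut it into $m$ gaps $\Gamma$. Write $F_x(\Gamma)$ for the class-$x$ probability of a gap. Let $Z_1$ be the sum over the gaps of $a(\text{number of ones in }\Gamma)$, and define $Z_0$ symmetrically, so that $Z=Z_0+Z_1$. Put

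$$b(s)=\int_0^s\frac{1-(1-v)_+^m}v\,dv\qquad(s\ge0).$$

This function is increasing and concave. The identity $a(\ell)=\int_0^1(1-(1-v)^\ell)\,dv/v$ shows that $E\,a(\mathrm{Bin}(m,s))=b(s)$ for $s\le1$. Hence

$$EZ_1=E\sum_\Gamma b(F_1(\Gamma)).$$

Let $G\sim\mathrm{Beta}(1,m-1)$. By rotation invariance in the coordinate $F_0(y)$, the gap starting at a given class-0 observation has $F_0$-mass distributed as $G$, independently of that observation. The mass $g(y)$ of the gap containing a fixed point $y$ has the size-biased law:

$$E\,k(g(y))=m\,E[G\,k(G)]\qquad\text{for every }k\ge0.\tag{4}$$

Set $\psi(\rho)=1-E(1-\rho G)_+^m$. Then $E[Gb'(\rho G)]=\psi(\rho)/\rho$ and $Eb(\rho G)=\int_0^\rho\psi(s)\,ds/s$. With $\kappa=2/(m-1)$, we claim that

$$\frac\rho{1+\rho}\le\psi(\rho)\le(1+\kappa)\frac\rho{1+\rho}.\tag{5}$$

The variable $mG$ has mean 1, and its survival function crosses $e^{-s}$ once, from above. It is therefore below a standard exponential variable in convex order, which gives $\psi(\rho)\ge1-Ee^{-m\rho G}\ge\rho/(1+\rho)$. In the other direction, for $x\ge0$,

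$$(1-x/m)_+^m\ge e^{-x}(1-x^2/m)\ge e^{-x}-(1-e^{-x})/m.$$

Thus $\psi(\rho)\le(1+1/m)(1-Ee^{-m\rho G})$. Since $(m-1)G$ is stochastically smaller than a standard exponential variable, the last factor is at most $\frac m{m-1}\cdot\frac\rho{1+\rho}$. This proves Equation 5.

For the lower bound on $EZ$, take $\rho=f_1/f_0$ where $f_0>0$. If $F_0(\Gamma)=g$, Jensen's inequality gives

$$b(F_1(\Gamma))\ge b\Big(\int_\Gamma\rho\,dF_0\Big)\ge\frac1g\int_\Gamma b(g\rho)\,dF_0.$$

Summing over the gaps and using Equations 4 and 5,

$$EZ_1\ge m\int Eb(\rho G)\,dF_0\ge m\int\log(1+f_1/f_0)\,dF_0.$$

Adding the symmetric inequality yields $EZ\ge nH$.

For the upper bound, take $\rho=e^u$ with $u$ of bounded variation. The function $d(s)=b(s)-sb'(s)$ satisfies $0\le sd'(s)\le1$, because $sd'(s)=1-(1-s)_+^m-ms(1-s)_+^{m-1}$. Let $y_\Gamma$ be the starting point of $\Gamma$. The tangent to $b$ at $g\sup_\Gamma\rho$ gives

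$$b(F_1(\Gamma))\le d\big(g\rho(y_\Gamma)\big)+\Big[\sup_\Gamma u-u(y_\Gamma)\Big]+\int_\Gamma b'(g\rho)\,dF_1.$$

The bracketed terms sum to at most the upward variation of $u$ around the circle, which is at most $V(u)$. Put $e_0=\int\frac\rho{1+\rho}\,dF_0$ and $e_1=\int\frac1{1+\rho}\,dF_1$. Since $Ed(\rho G)=Eb(\rho G)-\psi(\rho)$, Equations 4 and 5 give

$$EZ_1\le m\Big[(1+\kappa)\int\log(1+e^u)\,dF_0-e_0+(1+\kappa)e_1\Big]+V(u).$$

Add the symmetric inequality, with $-u$ in place of $u$. As $x/(1+x)\le\log(1+x)$, we have $e_0+e_1\le2C(u)$, and therefore

$$EZ\le(1+2\kappa)\,n\,\big[C(u)+2V(u)/n\big].$$

Minimize over $u$ using Equation 3, and note that $2\kappa n\log2\le12$. □

### 3.2 Fluctuations of the Run Statistic

**Lemma 3.** *For $n\ge4$ and $0\le x\le4n/25$, each of $Z-EZ$ and $EZ-Z$ exceeds $2\sqrt{nx}$ with probability at most $e^{-x}$.*

*Proof of Lemma 3.* Let $\phi(x)=e^x-x-1$. We use Theorem 6.6 of Boucheron et al. (2013): if $Z$ is a function of independent variables and $Z^{(i)}$ is any function of all but the $i$th, then for every real $\lambda$,

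$$\lambda E[Ze^{\lambda Z}]-Ee^{\lambda Z}\log Ee^{\lambda Z}\le E\Big[e^{\lambda Z}\sum_i\phi\big(-\lambda(Z-Z^{(i)})\big)\Big].\tag{6}$$

Take $Z^{(i)}$ to be $1/2$ plus the run statistic with observation $i$ deleted, and put $D_i=Z-Z^{(i)}$. If $i$ lies in a run of length $\ell\ge2$, then $|D_i|=|1/\ell-1/2|\le1/2$. Otherwise $i$ separates two distinct runs, of lengths $j$ and $k$, and

$$0\le D_i=\tfrac12+a(j)+a(k)-a(j+k)\le\tfrac12\big(a(j)+a(k)\big).$$

The last step uses $2a(j+k)\ge a(2j)+a(2k)\ge a(j)+a(k)+1$.

Let $s=2/5$. Then $\phi(sa(\ell))\le\ell/8$ for all $\ell$. For $\ell=1,2,3,4$ the left side is below $0.10$, $0.23$, $0.35$ and $0.47$. For $\ell\ge5$ we have $a(\ell)\le\log(2\ell)$, and $\phi(s\log(2\ell))$ is below $0.6$ at $\ell=5$ and has derivative $s((2\ell)^s-1)/\ell<1/8$ from there on.

Each run borders at most two runs of length one. By convexity of $\phi$,

$$\sum_i\phi(s|D_i|)\le n/8+n\phi(1/5)\le s^2n.$$

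For $|\lambda|\le s$, the power series of $\phi$ gives $\phi(-\lambda D_i)\le(\lambda/s)^2\phi(s|D_i|)$. Equation 6 then says that the derivative of $\lambda^{-1}\log Ee^{\lambda Z}$ is at most $n$. Integrating from 0 gives $\log Ee^{\lambda(Z-EZ)}\le n\lambda^2$. Apply Markov's inequality with $\lambda=\pm\sqrt{x/n}$. □

*Proof of Theorem 1.* If $L_n>I$, then $Z<nH-2\sqrt{n\log(1/\delta)}$. By Lemmas 2 and 3 this has probability at most $\delta$. The second assertion follows from the upper bounds in the same lemmas. Outside the range of Lemma 3 we have $2\sqrt{x/n}>\log2$, and the corresponding assertion is trivial. □

### 3.3 An Indistinguishable Channel

We next show that the word of $N$ observations cannot rule out a channel whose MI is essentially no more than the minimum over tubes of radius $N^{-3/2-\varepsilon}$.

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$ and put $r=4N^{-3/2-\varepsilon}$. For $N\ge N_0(\varepsilon)$ and every channel $\eta$, there is a channel $\zeta$ such that*

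$$I(\zeta)\le I_r+N^{-1/2-\varepsilon/2}$$

*and the words of $N$ observations from $\eta$ and $\zeta$ are within $1/10$ in total variation. Here $I_r$ refers to $\eta$.*

*Proof of Lemma 4.* Put $\alpha=\varepsilon/4$, $p=\lceil2/\alpha\rceil$ and $\tau=N^{-\alpha/p}$. Implied constants depend only on $\varepsilon$.

*1) The partition.* The two *masses* of an interval $A$ are $\int_A\eta$ and $\int_A(1-\eta)$. Call $A$ *thin* if their product is at most $N^{-6}$. Call it *mixed* if it is not thin and contains $p$ disjoint subintervals, each carrying at least the fraction $\tau$ of both masses.

If $A$ is neither, sweep it from the left, cutting whenever the current piece has reached the fraction $\tau$ of both masses. This leaves at most $p$ pieces, counting the remainder. Each carries at most the fraction $\tau$ of one of the masses, so its mass product is at most $\tau$ times that of $A$.

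Apply this step recursively to $\lceil N^{1+\alpha}\rceil$ equal intervals. The recursion stops by depth $\lceil6p/\alpha\rceil$. It yields $K=O(N^{1+\alpha})$ cells, each thin or mixed and of length at most $N^{-1-\alpha}$.

On thin cells set $\zeta=\eta$. On mixed cells let $\zeta$ be the maximizer in Lemma 1 with $\mu=r$. The masses of every cell are preserved, so $\zeta$ is a channel.

*2) The information of $\zeta$.* On a mixed cell choose $g,\pi$ with

$$C_A(g+\pi)+rV_A(g)\le\int_Ah(\zeta)+|A|/N,$$

and let $u$ be $g+\pi$ clipped to $[-\log N,\log N]$. On an interval where $\pi$ is nondecreasing, the downward variation of $u$ is at most the variation of $g$, and the upward variation exceeds the downward by at most $2\log N$. The nonincreasing case is symmetric. At most $p$ such intervals cover $A$, so

$$V_A(u)\le2V_A(g)+2p\log N.$$

On a thin cell one mass is at most $N^{-3}$, so one of the constants $u=\pm\log N$ has $C_A(u)\le|A|/N+2N^{-3}\log N$. Joining the cells adds at most $2K\log N$ to the variation. By Equation 3,

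$$\log2-I_r\le\int_0^1h(\zeta)+O(1/N)+(p+1)Kr\log N.$$

The last two terms are $o(N^{-1/2-\varepsilon/2})$, which proves the first claim.

*3) The word of $\zeta$.* Give each class a Poisson number of observations with mean $N$. The words within different cells are then independent, and on thin cells their laws under $\eta$ and $\zeta$ agree.

Consider a mixed cell of length $v$. By symmetry, suppose that its smaller mass is $s=\int_A\eta$. A word $w$ of length $k\le p$ with $j$ ones has probability

$$P_\eta(w)=e^{-2Nv}(2N)^k\int_{y_1<\cdots<y_k}\ \prod_{w_i=1}\eta(y_i)\prod_{w_i=0}(1-\eta(y_i)),$$

where the points range over $A$. Restricting $y_i$ to the $i$th of the $p$ subintervals shows that $P_\eta(w)$ is at least a constant times $N^{k-\alpha}s^jv^{k-j}$.

Expand the factors $1-\eta$. The integral becomes a signed sum of the terms

$$M_Q(\eta)=\int_{y_1<\cdots<y_k}\prod_{i\in Q}\eta(y_i),$$

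over sets $Q$ that contain the positions of the ones. If $|Q|\le1$, then $M_Q(\zeta)=M_Q(\eta)$, because integrating out the other variables leaves a polynomial of degree less than $p$. If $|Q|=q\ge2$, replace $\eta$ by $\zeta$ one factor at a time and integrate the changed variable first. By Equation 2 this inner integral is at most $2r$ in absolute value. Both $\eta$ and $\zeta$ have integral $s$, so

$$|M_Q(\zeta)-M_Q(\eta)|\le2qr\,s^{q-1}v^{k-q}.$$

The word probabilities therefore agree for $k\le1$. For $2\le k\le p$, put $j'=\max(j,2)$. Using $s\le v\le1/N$ and $2j'-2-j\ge0$,

$$\frac{(P_\zeta(w)-P_\eta(w))^2}{P_\eta(w)}=O\big(r^2N^{k+\alpha}s^{2j'-2-j}v^{k-2j'+j}\big)=O(r^2N^{2+\alpha}).$$

Words longer than $p$ have total probability at most $(2Nv)^{p+1}$ under either channel. Squared Hellinger distance is subadditive over independent components, so for the collection of all cell words it is

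$$O(Kr^2N^{2+\alpha})+O(N^{1-\alpha p})=O(N^{-3\varepsilon/2})+O(1/N)=o(1).$$

With probability $1-o(1)$, both classes have at least $N/2$ observations. Concatenating the cell words and keeping a random $N/2$ letters of each kind then produces exactly the word of a sample of size $N$. This operation cannot increase total variation distance, which proves the second claim. □

### 3.4 Matching Every Rank Bound

The error term in Lemma 4 can be absorbed by one further perturbation.

**Lemma 5.** *For each $c>0$ there is $c'>0$ such that the following holds for $N\ge N_0(c)$. If $c\le I(\zeta)\le\log2-c$, then some channel has MI at most $I(\zeta)-c'/\sqrt N$, and its samples of size $N$ are within $1/10$ of those of $\zeta$ in total variation.*

*Proof of Lemma 5.* Let $q_1=\zeta$, $q_0=1-\zeta$ and $\theta=1/(10\sqrt N)$. Write $E_x$ for expectation under class $x$ of $\zeta$. Multiply the density of class $x$ by $1-\theta(q_x-E_xq_x)$. Each new law has Kullback-Leibler divergence at most $\theta^2$ from the old one, so Pinsker's inequality gives the total variation claim.

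By the chain rule for divergence, the new conditional entropy is at least the new expected value of the loss $-\log q_x$, minus $\theta^2$. The entropy therefore rises by at least

$$\frac\theta2\sum_x\mathrm{Cov}_x(q_x,\log q_x)-\theta^2\ \ge\ \frac\theta2\sum_x\mathrm{Var}_x(q_x)-\theta^2\ =\ \frac\theta4R(1-R)-\theta^2,$$

where $R=\int(2\zeta-1)^2$. The inequality holds because $\log q-q$ is increasing on $(0,1]$. Finally, $R\to0$ forces $I(\zeta)\to0$, and $R\to1$ forces $I(\zeta)\to\log2$. Thus $R(1-R)$ is bounded below in terms of $c$. □

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $c>0$. Let $N\ge N_0(\varepsilon,c)$, $n\ge N^{3/2+\varepsilon}$ and $e^{-\sqrt N}\le\delta<1$. Consider any channel and any rank bound $T$ on $N$ observations that is valid at level $1/4$, and suppose that $P(T\ge t)\ge1/2$ on this channel. Then*

$$P\big(L_n\ge t-N^{-1/2}\big)\ge1-\delta.$$

*If $c\le t\le\log2-c$, then $P(L_n\ge t)\ge1-\delta$.*

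The competitor $T$ must be valid on all channels, but it may be designed with full knowledge of the one on which it is compared.

*Proof of Theorem 2.* Take $r$ and $\zeta$ from Lemma 4. Since $4/n\le r$, Theorem 1 with $\beta=\delta$ shows that, with probability at least $1-\delta$,

$$L_n\ge I_r-o(N^{-1/2})\ge I(\zeta)-o(N^{-1/2}),\tag{7}$$

uniformly over channels. Under $\zeta$, the event $T\ge t$ has probability at least $0.4$. Validity of $T$ forces $I(\zeta)\ge t$, which proves the first assertion.

Now let $c\le t\le\log2-c$. If $I(\zeta)>\log2-c/2$, then $I(\zeta)\ge t+c/2$. Otherwise apply Lemma 5 with $c/2$. On the resulting channel $T\ge t$ has probability at least $0.3$, so validity gives $I(\zeta)\ge t+c'/\sqrt N$. In both cases Equation 7 implies $L_n\ge t$. □

The only property of $L_n$ used here is the first inequality in Equation 7. By Equation 1, the DKW bound at a fixed level $\delta\le1/4$ therefore satisfies the same conclusions when $n\ge N^{3+\varepsilon}$.

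### 3.5 The Nonexistence of a Smaller Exponent

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/4]$, and let $N\ge N_0(\varepsilon,\delta)$. Let $U$ be any bound on $n\le N^{3/2-\varepsilon}$ observations, rank-based or not, that is valid at level $1/4$. Then there are a channel, a value $t\in[0.3,0.4]$, and a rank bound $T$ on $N$ observations, valid at level $\delta$, such that*

$$P(T\ge t)\ge1-\delta\qquad\text{and}\qquad P\big(U\ge t-N^{-1/2}\big)\le\tfrac13.$$

*For $U=S_n$ at level $\delta$, the same holds for all $n\le N^{3-\varepsilon}$.*

*Proof of Theorem 3.* Put $\alpha=\varepsilon/8$, $J=\lfloor N^{1-\alpha}\rfloor$, $\theta=N^{-1/2+\alpha}$ and $\sigma=1/\log N$.

*1) The channels.* Lay out consecutive unit intervals $A_1,B_1,\ldots,A_J,B_J,W$. Each $A_j$ consists of a *core* between two *margins* of length $\sigma$. Given $\xi\in[1,2]^J$, put $\theta_j=\theta\xi_j$ and spread the following masses uniformly:

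- Class 0 has mass $1/2$ on $W$ and $1/(2J)$ on each $A_j$.
- Class 1 has mass $1/2$ on $W$, mass $(1-\theta_j)/(2J)$ on $B_j$, and mass $\theta_j/(2J)$ on the core of $A_j$.

Only $W$ and the cores contribute entropy. Uniformly in $\xi$,

$$H(\xi)=\frac{\log2}2+\frac1{4J}\sum_j\theta_j\log\frac e{\theta_j}+o(\theta).\tag{8}$$

*2) The limit on $U$.* We use priors with matching moments (Lepski et al., 1999; Wu & Yang, 2016). Let $p=\lceil2/\varepsilon\rceil$. Give the point $1+i/(p+1)$ the weight $2^{-p}\binom{p+1}i$, for $0\le i\le p+1$. The even and odd indices define two probability laws whose moments agree through order $p$. They give different means to $x\log x$, since its derivative of order $p+1$ has constant sign on $[1,2]$.

Draw the $\xi_j$ independently from one law or the other. By Equation 8 and Chebyshev's inequality, $H(\xi)=H_\pm+o(\theta)$ in probability under the two priors, where $H_+-H_-=3\Delta$ and $\Delta$ is a positive constant times $\theta$. Set $t=\log2-H_--\Delta$, which tends to $(\log2)/2$.

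With the other coordinates fixed, the law of class 1 is a probability measure plus $\xi_j$ times a signed measure of norm $\theta/J$. Its $(n/2)$-fold product is a polynomial in $\xi_j$, whose terms through degree $p$ have equal means under the two priors. Changing the prior of one coordinate at a time, the two mixtures of samples differ in total variation by at most

$$J\sum_{k>p}\frac{(n\theta/J)^k}{k!}=o(1),$$

because $n\theta/J\le2N^{-3\varepsilon/4}$.

Under the prior with entropy $H_+$, the MI is below $t-N^{-1/2}$ with probability $1-o(1)$. By validity, $U\ge t-N^{-1/2}$ has probability at most $1/4+o(1)$ under that mixture, and hence under both. So there is a $\xi$ for which this probability is at most $1/3$ and

$$t+\Delta/2\le I\le t+3\Delta/2.\tag{9}$$

Fix this $\xi$.

*3) The rank bound $T$.* Split the sample at random into two parts, each with $N'=\lfloor N/4\rfloor$ observations per class. In the word of the first part, call a maximal run of ones *long* if its length is at least $\log^2N$. Return 0 unless there are exactly $J$ long runs and none begins the word.

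A *transition* is the open interval between an end observation of a long run and the adjacent zero of the first part. We omit the transition after the last long run. The $2J-1$ transitions separate intervals $\hat A_1,\hat B_1,\ldots,\hat A_J,\hat W$. Use the decoder $u=\log\theta_j$ on $\hat A_j$, $u=\log N$ on each $\hat B_j$, and $u=0$ on $\hat W$. Let $\hat C$ be its average loss on the second part, with loss zero on the transitions.

An *inversion* is a pair of observations from the second part that lie in one transition and whose labels appear in the order opposite to those of its endpoints. Return 0 if there is an inversion. Otherwise return

$$T=\log2-\hat C-N^{-1/2}\log^2N.$$

All of these steps use only the word and the random split.

*4) Validity of $T$.* Take an arbitrary channel and condition on the first part. The losses are at most $2\log N$, so Hoeffding's inequality gives

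$$P\big(|\hat C-E\hat C|>\tfrac12N^{-1/2}\log^2N\big)=o(1).\tag{10}$$

In a transition $z$ from 0 to 1, choose a point at which the class-1 mass of $z$ to the left equals the class-0 mass of $z$ to the right. Call the common value $e_z$. Transitions from 1 to 0 are treated symmetrically. Extending the decoder by $\pm\log N$ on the two sides of each such point shows that

$$H\le E\hat C+2\log N\sum_ze_z+1/N.$$

If $\sum_ze_z\le(\log N)/(5\sqrt N)$, Equation 10 gives $P(T>I)=o(1)$.

Otherwise an inversion is likely. Inspect only a Poisson number of second-part observations from each class, with mean $N'/2$. That many are available with probability $1-o(1)$. With $x_z=N'e_z/2$, the probability of no inversion is at most

$$o(1)+\prod_z\big(1-(1-e^{-x_z})^2\big)\le o(1)+\exp\Big(-\sum_z\phi(-x_z)\Big).$$

There are at most $N$ transitions, so by convexity the sum is at least $N\phi(-\sum_zx_z/N)$. This is at least a constant times $\log^2N$. All these estimates are uniform over channels, so $T$ is valid at level $\delta$ for large $N$.

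*5) The value of $T$ on the channel $\xi$.* Since $N/J\ge N^\alpha$ and $N\theta/J\to0$, union bounds show that the first part has the following properties with probability $1-o(1)$:

- Every margin contains a zero.
- Every $B_j$ contains at least $\log^2N$ ones, and every core contains fewer.
- The interval $W$ does not contain $\log^2N$ consecutive ones.

For the last property, note that the labels in $W$ are nearly balanced and uniformly ordered.

The long runs then correspond to the $B_j$. Up to null sets, $\hat A_j$ contains the $j$th core and lies in $A_j$, while $\hat B_j\subset B_j$ and $\hat W\subset B_J\cup W$. No inversion is possible, and

$$E\hat C\le\frac{\log2}2+\frac1{4J}\sum_j\big[\log(1+\theta_j)+\theta_j\log(1+1/\theta_j)\big]+O(1/J)=H(\xi)+o(\theta).$$

By Equations 9 and 10, $T\ge I-o(\theta)\ge t$ with probability $1-o(1)$.

*6) The DKW bound.* Take any $\xi$ satisfying Equation 9, and let $r\le\sigma/(2J)$. At the boundary between $A_j$ and $B_j$, consider the interval containing class-0 mass $r$ on the left and class-1 mass $r$ on the right. Replace both class densities there by their average. This moves the distribution functions by at most $r$ and adds entropy $r\log2$. By monotonicity of $I_r$, for all $r>0$,

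$$I-I_r\ge\min(Jr,\sigma/2)\log2.$$

For $n\le N^{3-\varepsilon}$ and $r=1/(20\sqrt n)$, the right side divided by $\theta$ tends to infinity. Equations 1 and 9 now give $S_n<t-N^{-1/2}$ with probability at least $2/3$. □

The exponent of the radius in Theorem 1 is consequently optimal as well.

**Corollary 1.** *For no $\varepsilon,M>0$ is there a sequence of bounds $U_n$, valid at level $1/4$, with $P(U_n\ge I_{n^{-1-\varepsilon}}-Mn^{-1/2})\ge1/2$ on every channel for all large $n$.*

*Proof of Corollary 1.* Choose $\varepsilon'\in(0,1/2)$ with $(3/2-\varepsilon')(1+\varepsilon)>3/2+\varepsilon'$. Let $n$ be the largest even integer below $N^{3/2-\varepsilon'}$. Then $U_n$ would satisfy Equation 7, for the exponent $\varepsilon'$, with probability at least $1/2$. By the proof of Theorem 2 it would reach the value $t$ of Theorem 3 with that probability, a contradiction. □

## 4 Evaluation of the Bound and Earlier Methods

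In this section $\delta\le1/4$ and $\beta$ are fixed. The *shortfall* of a bound is the true MI minus the bound. If the true log-odds has variation $V$, then Equation 3 and Theorem 1 give $L_n$ a shortfall of at most $2V/n+O(n^{-1/2})$ with probability at least $1-\beta$.

### 4.1 Model Distributions

VanderKraats and Banerjee evaluate their bound on shifted Gaussians and on gamma distributions with different shapes. In both families the log-odds is monotone and unbounded. Clipping it at $\pm\log n$ gives $I-I_{4/n}\le(1+4\log n)/n$, so the shortfall of $L_n$ is $O(n^{-1/2})$.

On the same channels, $(I-I_r)/r\to\infty$ as $r\to0$. Otherwise Equation 3 would supply decoders with uniformly bounded variation and $C(u)\to H$. By Pinsker's inequality a subsequence would converge almost everywhere to the log-odds, which would then be bounded. By Equation 1, the shortfall of $S_n$ is therefore of strictly larger order than $n^{-1/2}$, with probability at least $2/3$.

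The difference is greater for interleaved classes. Let $\eta$ alternate between 0 and 1 on an even number $K$ of equal intervals, so that $I=\log2$. Here $I_{1/K}=0$, and so $S_n=0$ with probability at least $2/3$ whenever $n\le K^2/400$. For $n\ge K$, the decoder $\pm\log(n/K)$ gives

$$I-I_{4/n}\le\frac Kn\Big(1+4\log\frac nK\Big).$$

Thus $L_n$ certifies any fixed fraction less than one of the MI from $O(K)$ observations.

### 4.2 Fitted Decoders

A held-out bound for a fitted decoder $\hat u$ is a confidence bound for $\log2-C(\hat u)$, so it gives up the excess loss $C(\hat u)-H$. Divide $[0,1]$ into $K=\lceil n^{2/3}\rceil$ equal cells. On the two halves of each cell let $\eta$ take the values $1/2\pm cn^{-1/6}$, in either order, with $c$ small. Reversing one cell changes the law of the sample by a divergence of $O(c^2)$. Assouad's lemma (Tsybakov, 2009) and Pinsker's inequality then show that every fitting method has expected excess loss at least a constant times $n^{-1/3}$ on one of these channels. All of them have $V=O(\sqrt n)$, so the shortfall of $L_n$ remains $O(n^{-1/2})$.

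## 5 Discussion

Equation 3 shows that a DKW tube charges an error of order $n^{-1/2}$ for every unit of variation in the decoder. The run statistic pays an error of that order once, and only $2/n$ for each unit of variation.

The new bound is not larger on every data set. On weakly informative channels its deviation term can exceed the whole shortfall of $S_n$. The maximum of the two bounds, each computed at level $\delta/2$, is valid at level $\delta$ and keeps the guarantees of both.

The constants in Theorem 1 are explicit, whereas Theorems 2 and 3 determine only the exponent and require large $N$. For values of $t$ approaching 0 or $\log2$, we have proved the comparison only up to $N^{-1/2}$. Multi-dimensional outputs can be handled through any measurable map to $\mathbb R$ chosen independently of the sample. Validity is preserved by the data processing inequality, and the optimality statements then concern the mapped channel.

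## A Implementing the Bound

### A.1 Tied Observations

Ties should be broken uniformly at random. This amounts to spreading each atom over an interval, in the same way for both classes. The resulting channel is continuous and has the same MI, so Theorem 1 applies to it.

### A.2 Pseudocode

```
procedure run_length_bound
{
    w[0..n-1] := labels sorted by output;
    rotate w so that w[0] != w[n-1];
    Z := 0;
    for( i := 0 to n-1 )
    {
        if( i == 0 or w[i] != w[i-1] )  len := 1;
        else                            len := len + 1;
        Z := Z + 1/len;
    }
    // Result in nats
    return max( 0, log(2) - Z/n - 2*sqrt(log(1/delta)/n) );
}
```

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., & Pan, S. (2011). Competitive closeness testing. *Proc. COLT*.

Barber, D., & Agakov, F. (2003). The IM algorithm: A variational approach to information maximization. *Adv. Neural Inf. Process. Syst.*, *16*.

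Berrett, T. B., & Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Stat.*, *51*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford Univ. Press.

Coron, J.-S. (1999). On the security of random sources. In *Public key cryptography* (LNCS 1560). Berlin: Springer.

Davies, P. L., & Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Stat.*, *29*.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Stat.*, *16*.

Kraskov, A., Stögbauer, H., & Grassberger, P. (2004). Estimating mutual information. *Phys. Rev. E*, *69*, 066138.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, *113*.

Mammen, E., & van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Stat.*, *25*.

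Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, *18*.

McAllester, D., & Stratos, K. (2020). Formal limitations on the measurement of mutual information. *Proc. AISTATS*.

Michel, L., & Näf, J. (2020). High probability lower bounds for the total variation distance. arXiv:2005.06006.

Montgomery-Smith, S., & Schürmann, T. (2014). Unbiased estimators for entropy and class number. arXiv:1410.5002.

Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*, *15*.

Ross, B. C. (2014). Mutual information between discrete and continuous data sets. *PLoS ONE*, *9*, e87357.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, *8*.

Stefani, A. G., Huber, J. B., Jardin, C., & Sticht, H. (2013). A tight lower bound on the mutual information of a binary and an arbitrary finite random variable in dependence of the variational distance. arXiv:1301.5937.

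Stein, V., & de Frutos, J. M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

VanderKraats, N. D., & Banerjee, A. (2011). A finite-sample, distribution-free, probabilistic lower bound on mutual information. *Neural Computation*, *23*.

Wald, A., & Wolfowitz, J. (1940). On a test whether two samples are from the same population. *Ann. Math. Stat.*, *11*.

Wu, Y., & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, *62*.
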